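\documentclass[a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ep}{\varepsilon}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{The correlation between latent intensities\\ is only partially identified}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two counting processes have intensities $a_nX^1$ and $a_nX^2$, where $X$ is an It\^o process with adapted drift. Kimura and Yoshida estimated the integrated correlation of $X$, and Kimura supplied confidence intervals. We ask whether the law of the counts determines this correlation. It does not. For every $\rho\in(-1,1)$, a doubly stochastic Poisson process driven by geometric Brownian motions has exactly the same law as the counts of a model in the same class with correlation $\rho$. The cause is feedback from the counts into the drift. If this feedback has energy at most $L^2$, the correlation is determined up to $L/\sqrt2$ standard errors, each of order $a_n^{-1/4}$, and this constant is sharp. We also construct the asymptotically shortest equal-tailed confidence interval that remains valid under such feedback.
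\end{abstract}

\section{Introduction}
The comovement of two order flows can be measured by the correlation between the increments of their intensities. Since intensities are latent, this correlation has to be recovered from counts. Several methods use second differences of the counts: a single time scale (Kimura and Yoshida \cite{KY}, Kimura \cite{K}) and two time scales (Mykland and Zhang \cite{MZ}, Stoltenberg et al. \cite{SMZ}). For prices observed with additive noise there are realized kernels (Barndorff-Nielsen et al. \cite{BHLS}) and efficiency bounds (Gloter and Jacod \cite{GJ}, Bibinger et al. \cite{BHMR}).

We work with the counting version of the model in \cite{KY,K}. On a stochastic basis $(\Omega,\mathcal F,\mathbb F,P)$ with a Wiener process $w$, let
\begin{align}\label{model}
X_t=X_0+\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dw_s,\qquad
Y_t=a\int_0^tX_s\,ds+M_t\qquad(t\in[0,T]).
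\end{align}
Here $X$ takes values in $(0,\infty)^2$, the coefficients are adapted, $Y$ is a pair of counting processes without common jumps, and $M$ is a local martingale. With $\star$ denoting transpose, put
\[
\Sigma=\sigma\sigma^\star,\qquad U=\int_0^T\Sigma_t\,dt,\qquad
R=\mathsf R(U):=\frac{U^{12}}{\sqrt{U^{11}U^{22}}}.
\]
For a fixed $X$ and $a=a_n\to\infty$, the papers \cite{KY,K} give confidence intervals for $R$ of length of order $b_n^{-1/2}$, where the number of bins satisfies $b_n=o(a_n^{2/5})$.

Is $R$ determined by the law of $Y$ in the first place? It is if $Y$ is known to be conditionally Poisson given the whole path of $X$, in the sense that the law of $Y$ then determines that of $aX$ \cite{Kal}. But \eqref{model} only requires the drift to be adapted. It may therefore react to past orders, as one expects it to in a market.

We show that this freedom destroys identifiability, and we compute by how much. Theorem \ref{twin} gives models with identical laws of $Y$ and any prescribed correlation in $(-1,1)$. Theorem \ref{clt} gives estimators whose sensitivity to feedback can be traded against their variance. Theorem \ref{set} finds the exact asymptotic width of the identified set when the feedback has bounded energy. Theorem \ref{ci} finds the optimal confidence bounds. These results do not contradict \cite{KY,K}, because the equivalent models depend on $a_n$.

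Known ambiguities for counting processes concern self-excitation: equality of spectra (Hawkes \cite{H}, Jung and Lee \cite{JL}) and equality of laws for exponential kernels (Petrillo \cite{Pe}). There one of the two intensities jumps at the events, which \eqref{model} excludes. For linear systems, loss of identifiability under feedback is classical (Anderson and Gevers \cite{AG}).

Our construction exchanges diffusion for a drift along the score of a density. This device is used in generative modelling (Song et al. \cite{S}) and, closest to our setting, in linear feedback particle filters (Taghvaei and Mehta \cite{TM}, Abedi and Surace \cite{AS}). In those filters it moves auxiliary particles along given observations. Here the modified process generates the observations. We analyse the filter by integration by parts on path space, following an idea of Picard \cite{Pi}. The use of worst-case bias and two-point testing to obtain optimal intervals comes from Donoho \cite{D} and Armstrong and Koles\'ar \cite{AK}.

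Section \ref{assumption} contains the conditions, Section \ref{result} the estimators and theorems, and Section \ref{proof} the proofs. Section \ref{example} evaluates the constants.

\section{Assumptions}\label{assumption}
Fix a sequence $a_n\to\infty$ and write $\ep=\ep_n=a_n^{-1/4}$. For each $n$, let $(X^n,Y^n)$ satisfy \eqref{model} with $a=a_n$ and coefficients $\mu^n,\sigma^n$. Define $\Sigma^n$, $U_n$ and $R_n$ accordingly. The data are the \emph{record} of $Y^n$, that is, its event times and their types.

A sequence of processes is $C$-tight if it is uniformly bounded and asymptotically equicontinuous in probability. We use three conditions.

\begin{itemize}
\item[\bf{[H]}] We have $\int_0^T|\mu^n_t|^2dt=O_p(1)$, and $(X^n,\sigma^n)\to(X,\sigma)$ uniformly in probability. The limit is a $(0,\infty)^2$-valued It\^o process $dX=\mu\,dt+\sigma\,dw$ with $\int_0^T|\mu_t|^2dt<\infty$, $\sigma$ continuous and $\Sigma$ positive definite.

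\item[\bf{[T]}] We have $\int_0^T|\mu^n_t|^2dt=O_p(1)$, and $(X^n,\sigma^n)$ is $C$-tight. In every limit point, $X$ is positive and $\Sigma$ is positive definite on $[0,T]$.

\item[\bf{[G]}] We have $X^n=X=e^{\xi}$ componentwise, where $\xi_t=\xi_0+\nu t+C^{1/2}w_t$, $\xi_0\sim N(\nu_0,C_0)$, and $C,C_0$ are positive definite. The counts are obtained by thinning an $\mathbb F$-Poisson random measure independent of $(\xi_0,w)$.
\end{itemize}

Clearly [G] implies [H], and [H] implies [T]. Condition [T] is needed only in the proofs. Under [H] we define the \emph{energy}
\[
\cE_n=\int_0^T(\mu^n_t-\mu_t)^\star\Sigma_t^{-1}(\mu^n_t-\mu_t)\,dt .
\]

\begin{remark}
Under [H], the integral of $\mu^n-\mu$ tends to zero. Thus $\cE_n$ measures a rapidly oscillating part of the drift, such as a reaction to the most recent counts. It vanishes when the latent process does not depend on $n$.
\end{remark}

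\begin{remark}
Condition [G] is the simulation model of \cite{K}, with a lognormal initial value in place of a constant one.
\end{remark}

\section{Results}\label{result}
For matrices we write $A\cdot B=\tr(A^\star B)$. The letter $G$ always denotes a symmetric $2\times2$ matrix. The variable $\zeta$ is standard normal and independent of $\mathcal F$, with distribution function $\Phi$.

\subsection{Non-identifiability}
\begin{theorem}\label{twin}
Let $(X,Y)$ satisfy [G] with a fixed $a>0$, and let $\Sigma'$ be any positive definite matrix. There are a positive process
\[
X'_t=X_0+\int_0^t\mu'_s\,ds+(\Sigma')^{1/2}w_t,
\]
with $\mu'$ c\`adl\`ag and adapted, and a counting process $Y'$ with intensity $aX'$, such that $(X'_t,Y'_{[0,t]})$ and $(X_t,Y_{[0,t]})$ have the same law for every $t\le T$.
\end{theorem}

The process $X'$ satisfies condition [A] of \cite{K}, and the martingale part of $Y'$ is orthogonal to $w$. Its correlation is the arbitrary constant $\mathsf R(\Sigma')\in(-1,1)$. For instance, two \emph{independent} counting processes can have It\^o intensities with correlation $0.99$.

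Replication does not help. Suppose that a confidence set has level $1-\alpha$ over all models \eqref{model} with constant $\Sigma$. Under [G] its expected length is then at least $2(1-\alpha)$, however many independent records it uses.

\subsection{Correlation estimators}
Put $D=\diag(X)$ and
\[
V=D^{1/2}(D^{-1/2}\Sigma D^{-1/2})^{1/2}D^{1/2},\qquad K=VD^{-1}.
\]
The matrix $K$ has positive eigenvalues, and
\begin{align}\label{alg}
KV=VK^\star=KDK^\star=K^2D=\Sigma .
\end{align}
The formula $g(G,G')=\int_0^T\tr(G\Sigma_tG'V_t)\,dt$ defines a random inner product on symmetric matrices. We write $g(G)=g(G,G)$. Let $\dot R\ne0$ be the symmetric gradient of $\mathsf R$ at $U$, and put
\[
\cV=8g(\dot R).
\]
We call $\ep\cV^{1/2}$ the \emph{standard error}. It corresponds to the bound of \cite{BHMR} for Gaussian noise with variance $D/a_n$.

We begin with pilot estimators of the kernel type used in \cite{K}. Let
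\[
b_n=\lceil a_n^{2/5}\rceil,\quad \delta_n=T/b_n,\quad t_k=k\delta_n,\quad
k_n=\lceil a_n^{1/15}\rceil,\quad h_n=t_{k_n+1},
\]
so that $h_n\asymp a_n^{-1/3}$. Put $\tilde Y_k=(Y^n_{t_k}-Y^n_{t_{k-1}})/(a_n\delta_n)$. For $t\in(t_k,t_{k+1}]$ and $k>k_n$, let
\[
\bar X_t=\tilde Y_k,\qquad
\bar\Sigma_t=\frac{3}{2k_n\delta_n}\sum_{l=k-k_n+1}^k(\tilde Y_l-\tilde Y_{l-1})(\tilde Y_l-\tilde Y_{l-1})^\star .
\]
If $\bar X_t$ has a zero entry or $\bar\Sigma_t$ is singular, replace them by $(1,1)^\star$ and $I$. On $[0,h_n]$ give them their values just after $h_n$. Compute $\bar D,\bar V,\bar K$ from $(\bar X,\bar\Sigma)$. Let $\hat\cV_n$ be the plug-in version of $\cV$, with $\int_0^T\bar\Sigma_tdt$ in place of $U$.

Fix $r\ge1$. On $[h_n,T]$ define
\begin{align*}
d\hat X_t&=\ep^{-2}\bar K_t\,(a_n^{-1}dY^n_t-\hat X_t\,dt),&\hat X_{h_n}&=\tilde Y_{k_n+1},\\
du_t&=-r\ep^{-2}\bar K_t^\star u_t\,dt+G\,d\hat X_t,&u_{h_n}&=0 .
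\end{align*}
Since $u$ is linear in $G$, the formula
\[
G\cdot\hat U_{n,r}=G\cdot\sum_{h_n<t\le T}\Delta\hat X_t\Delta\hat X_t^\star+2(1+r)\int_{h_n}^Tu_{t-}^\star\,d\hat X_t
\]
defines a symmetric matrix $\hat U_{n,r}$. It is a realized kernel of the Kalman-type filter $\hat X$. Put $\hat R_{n,r}=\mathsf R(\hat U_{n,r})$, with the value $0$ where $\mathsf R$ is undefined, and
\[
s_r=\frac{1+r}{2\sqrt r},\qquad B_r=\frac{\sqrt{2r+1}}{2\sqrt r}.
\]

\begin{theorem}\label{clt}
Under [H], $\hat\cV_n\to^p\cV$ and
\[
\frac{\hat R_{n,r}-R_n}{\ep\hat\cV_n^{1/2}}=s_rZ_n+\mathcal B_n,
\]
where $Z_n\to\zeta$ $\mathcal F$-stably and $|\mathcal B_n|\le B_r\cE_n^{1/2}+o_p(1)$.
\end{theorem}

As $r$ increases from $1$, the factor $s_r$ increases from $1$ and $B_r$ decreases to $1/\sqrt2$. It is enough to know $a_n$ up to a constant factor. Such a factor rescales $X^n$ and leaves $R_n$, $\cE_n$ and $\ep\cV^{1/2}$ unchanged.

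\subsection{The identified set}
Fix a model [G]. To compare correlations across models on the same record, put
\[
\tilde U_n=\int_{h_n}^T\diag(\hat X_t)\,C\,\diag(\hat X_t)\,dt,\qquad\tilde R_n=\mathsf R(\tilde U_n).
\]
We shall see that $\tilde R_n=R+o_p(\ep)$ under [G]. So $\tilde R_n$ is the correlation that this model attributes to a record.

A \emph{twin} of the model is a sequence that satisfies [H] with the same limit $X$ and whose records have, for every $n$, exactly the same law as under [G].

\begin{theorem}\label{set}
(a) For every $G$ there is a twin with
\[
\ep^{-1}(R_n-\tilde R_n)\to^p2g(\dot R,G),\qquad\cE_n\to^pg(G).
\]

(b) Suppose that a twin satisfies $\ep^{-1}(R_n-\tilde R_n)\to^p\Theta$ and $\cE_n\to^p\cE$, where $\Theta$ and $\cE$ are functions of the path of $X$. Then $\Theta^2\le\cE\cV/2$ a.s.
\end{theorem}

The limits in (a) give equality in (b) on paths where $G$ is proportional to $\dot R$. Hence, on almost every path, the twins with rational $G$ and limiting energy below $L^2$ fill a dense subset of the interval
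\[
\tilde R_n\pm\frac{L}{\sqrt2}\,\ep\cV^{1/2},
\]
up to $o_p(\ep)$. By (b), no twin with such limits and $\cE\le L^2$ leaves it. Part (a) also shows that an upper bound on the energy cannot be learned from the data. It has to be assumed.

\subsection{Confidence intervals}
Fix $L>0$ and $\alpha\in(0,1/2)$, and put $c_\alpha=\Phi^{-1}(1-\alpha)$. A sequence of functions $\underline R_n$ of the record is an \emph{honest lower bound} if
\[
\limsup_nP\big(\Gamma\cap\{\cE_n\le L^2\}\cap\{\underline R_n>R_n\}\big)\le\alpha P(\Gamma)
\]
for every sequence satisfying [H] and every $\Gamma\in\mathcal F$. The event $\Gamma$ expresses the conditional validity that stable convergence provides. Honest upper bounds $\overline R_n$ are defined symmetrically.

The function $(r-1)\sqrt{2r+1}\,r^{-3/2}$ increases from $0$ to $\sqrt2$ on $[1,\infty)$. So for $\theta>L/\sqrt2$ the equations
\begin{align}\label{param}
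\theta=r^{3/2}d,\qquad L=(r-1)\sqrt{2r+1}\;d
\end{align}
have a unique solution $r=r(\theta)>1$, $d=d(\theta)>0$. Put $d(\theta)=0$ for $0\le\theta\le L/\sqrt2$. Then $d$ is continuous, and it is strictly increasing where it is positive.

\begin{theorem}\label{ci}
(a) For every $r\ge1$, the bounds $\hat R_{n,r}\mp(LB_r+c_\alpha s_r)\,\ep\hat\cV_n^{1/2}$ are honest.

(b) Under [G], every honest lower bound satisfies
\[
\limsup_nP\big(\underline R_n>R-\theta\ep\cV^{1/2}\big)\le\Phi(d(\theta)-c_\alpha)\qquad(\theta\ge0).
\]
For $\theta>L/\sqrt2$, the lower bound in (a) with $r=r(\theta)$ attains equality. The symmetric statements hold for upper bounds.

(c) Let $r>1$ solve $(r-1)^2(2r+1)=L^2/c_\alpha^2$. Then the interval
\[
\hat R_{n,r}\pm r^{3/2}c_\alpha\,\ep\hat\cV_n^{1/2}
\]
has honest endpoints. Conversely, for every interval with honest endpoints and every $\theta<r^{3/2}c_\alpha$, under [G],
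\[
\liminf_nP\big(\overline R_n-\underline R_n\ge2\theta\ep\cV^{1/2}\big)>0 .
\]
\end{theorem}

\section{Proof}\label{proof}
The letter $c$ denotes positive constants that may change from line to line.

\subsection*{Proof of Theorem \ref{twin}}
We prove a more general statement, which is needed again later. A \emph{coefficient} is a measurable function of $(t,x)\in[0,T]\times\mathbb R^2$ and of the record up to time $t$. We require that, for each record, $[0,T]$ splits into finitely many intervals on each of which the coefficient is the restriction of a smooth function of $(t,x)$.

Let $\beta$ be a bounded $\mathbb R^2$-valued coefficient with bounded $x$-derivatives. On the basis of [G], consider
\begin{align}\label{sys}
d\xi_t=(\nu+\beta_t(\xi_t))\,dt+C^{1/2}dw_t,\qquad Y\text{ has intensity }ae^{\xi}.
\end{align}
Systems of this kind are solved from one event to the next, the events being generated by thinning. This gives a unique strong solution up to explosion. The system \eqref{sys} does not explode.

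Fix a record $\mathsf y$, and let $E^{\mathsf y}$ refer to the equation for $\xi$ with this record inserted in $\beta$. Put $k(x)=a(e^{x^1}+e^{x^2})$ and
\[
\mathcal W_t=\exp\Big(\int_0^t\xi_s^\star\,d\mathsf y_s-\int_0^tk(\xi_s)\,ds\Big),\qquad
q_t(x)\,dx=E^{\mathsf y}[\mathcal W_t;\ \xi_t\in dx].
\]
On records with $l$ events in $[0,t]$, the joint density of $\xi_t$ and the marked event times is $a^lq_t(x)$.

At an event of type $i$, $q$ is multiplied by $e^{x^i}$. Between events it solves $\partial_tq=\mathcal L^*q-kq$, where $\mathcal L$ is the generator in \eqref{sys}. Cut $[0,T]$ at the events and at the break points of the coefficients. Since $q_0$ is Gaussian, local parabolic regularity and the strong maximum principle show that $q$ is smooth and positive on each of the resulting closed strips.

Let $\eta:[0,t]\to\mathbb R^2$ be Lipschitz. Differentiate at $s=0$ the Cameron--Martin--Girsanov formula for the shift $\xi+s\eta$. For smooth functionals $\varphi$ of $\xi_{[0,t]}$ this gives
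\begin{align}\label{ibp}
E^{\mathsf y}[\mathcal W_t\,\partial_\eta\varphi]=E^{\mathsf y}[\mathcal W_t\,\varphi F_\eta],
\end{align}
where, with $dM=d\mathsf y-ae^\xi ds$,
\[
F_\eta=\eta_0^\star C_0^{-1}(\xi_0-\nu_0)+\int_0^t(\dot\eta_s-\nabla\beta_s\,\eta_s)^\star C^{-1/2}dw_s-\int_0^t\eta_s^\star\,dM_s .
\]
The differentiation is justified whenever $\varphi$ and $\partial_\eta\varphi$ grow at most exponentially in $\sup|\xi|$, since this supremum has Gaussian tails. Taking $\eta$ constant and $\varphi=\varphi(\xi_t)$ shows that, for every record and every $c$,
\begin{align}\label{int}
\sup_{t\le T}\int e^{c|x|}(q_t+|\nabla q_t|)\,dx<\infty .
\end{align}

\begin{lemma}\label{gauge}
Let $N$ and $\varsigma$ be $2\times2$ coefficients such that $\varsigma\varsigma^\star=C+N+N^\star$ is positive definite and $|N|+|\nabla N|\le ce^{c|x|}$. Write $\operatorname{div}(Nq)^i=\sum_j\partial_j(N^{ij}q)$. Let $\xi'_0=\xi_0$ and
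\[
d\xi'_t=\big\{\nu+\beta_t+q_t^{-1}\operatorname{div}(N_tq_t)\big\}(\xi'_t)\,dt+\varsigma_t(\xi'_t)\,dw_t,
\]
where $Y'$ has intensity $ae^{\xi'}$ and $\beta,q,N,\varsigma$ are evaluated on the record of $Y'$. This system does not explode, and $(\xi'_t,Y'_{[0,t]})$ has the same law as $(\xi_t,Y_{[0,t]})$ for every $t$.
\end{lemma}

\begin{proof}
Fix a record. The generator $\mathcal L'$ of the new equation satisfies
\[
\mathcal L'^*q-\mathcal L^*q=\tfrac12\sum_{i,j}\partial_i\partial_j\big((N^{ij}+N^{ji})q\big)-\sum_{i,j}\partial_i\partial_j(N^{ij}q)=0 .
\]
Define the measure $q'_t$ in the same way as $q_t$, from the paths of $\xi'$ that have not exploded. We prove $q'=q$ strip by strip. Both are multiplied by the same factor at an event, so suppose that $q'_s=q_s$ at the start $s$ of a strip containing $t$.

Let $\varphi\ge0$ be smooth with compact support in an open ball $\mathcal O$. Let $\phi\ge0$ solve $(\partial_\tau+\mathcal L'-k)\phi=0$ on $[s,t]\times\mathcal O$, with $\phi_t=\varphi$ and $\phi=0$ on $\partial\mathcal O$. With $\mathbf n$ the outer normal, Green's formula gives
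\[
\frac d{d\tau}\int_{\mathcal O}\phi_\tau q_\tau=-\frac12\int_{\partial\mathcal O}q_\tau\,\mathbf n^\star\varsigma\varsigma^\star\nabla\phi_\tau\ \ge0 .
\]
Hence $\int\phi_sq_s\le\int\varphi q_t$. By the Feynman--Kac formula, the left side increases to $q'_t(\varphi)$ as $\mathcal O\uparrow\mathbb R^2$. Thus $q'_t\le q_t$ throughout the strip.

Now start $\xi'$ from $q_s$ and kill it at rate $k$. By $q'\le q$ and \eqref{int}, the variation of its drift and its quadratic variation have finite expectations up to killing or explosion. So it cannot explode before it is killed. Consequently
\[
q'_t(1)+\int_s^tq'_\tau(k)\,d\tau=q_s(1)=q_t(1)+\int_s^tq_\tau(k)\,d\tau .
\]
Together with $q'\le q$, this forces $q'_t=q_t$.

The joint density of the new system on the event of non-explosion is therefore $a^lq_t(x)$. It has total mass one, which proves both assertions.
\end{proof}

To obtain Theorem \ref{twin}, take $\beta=0$, $\varsigma(x)=\diag(e^{-x})(\Sigma')^{1/2}$, $N=(\varsigma\varsigma^\star-C)/2$ and $X'=e^{\xi'}$. By It\^o's formula, $X'$ has diffusion coefficient $(\Sigma')^{1/2}$. Its drift is c\`adl\`ag because $q$ is smooth and positive on each closed strip. \qed

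\subsection*{Proof of Theorem \ref{clt}}
In moment estimates we use the usual localization. We stop at times that equal $T$ with probability arbitrarily close to one for large $n$, and before which the coefficients and $\int|\mu^n|^2$ are bounded.

\begin{lemma}\label{pilot}
Under [T], $\sup_t(|\bar X_t-X^n_t|+|\bar\Sigma_t-\Sigma^n_t|)\to^p0$ and $\hat X_{h_n}-X^n_{h_n}=O_p(a_n^{-1/5})$.
\end{lemma}

\begin{proof}
By the Burkholder--Rosenthal inequality, $\tilde Y_l$ differs from the average of $X^n$ over its bin by $O((a_n\delta_n)^{-1/2})=O(a_n^{-3/10})$ in every $L^p$. The maximum of these errors is therefore $o_p(\delta_n^{1/2})$. The oscillation of $X^n$ over a given bin is $O_p(\delta_n^{1/2})$. With $C$-tightness, this gives the claims about $\bar X$ and $\hat X_{h_n}$.

The difference of two consecutive bin averages is $\int\varphi_l\,dX^n$, where $\varphi_l$ is the hat function of height one on $[t_{l-2},t_l]$. Note that $\int\varphi_l^2=2\delta_n/3$. The drift is negligible because
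\[
\sum_l\Big|\int\varphi_l\,\mu^n\,dt\Big|^2\le c\delta_n\int|\mu^n|^2dt=o_p(k_n\delta_n).
\]
The variables $(\int\varphi_l\sigma^ndw)(\int\varphi_l\sigma^ndw)^\star-\int\varphi_l^2\Sigma^ndt$ are martingale differences along even $l$ and along odd $l$. A sum of $k_n$ consecutive ones is $O(k_n^{1/2}\delta_n)$ in every $L^p$. A union bound over the windows and the $C$-tightness of $\Sigma^n$ complete the proof.
\end{proof}

Put $m=\ep^2M^n$, so that $d\langle m\rangle=\diag(X^n)\,dt$. Let
\[
z=\ep^{-1}(X^n-\hat X),\qquad y=\ep^{-1}u,\qquad v=\binom zy
\]
on $[h_n,T]$, and set them to zero before $h_n$. On $[h_n,T]$,
\begin{align}\label{fast}
dv=-\ep^{-2}Av\,dt+\ep^{-1}\Big\{\binom{\mu^n}0dt+d\mathcal M\Big\},
\end{align}
where
\[
A=\begin{pmatrix}\bar K&0\\-G\bar K&r\bar K^\star\end{pmatrix},\qquad
d\mathcal M=\binom{\sigma^ndw-\bar K\,dm}{G\bar K\,dm}.
\]
Let $\bar\Pi=\diag(\bar V,\bar\Pi')$, where $\bar\Pi'$ solves $r(\bar K^\star\bar\Pi'+\bar\Pi'\bar K)=G\bar\Sigma G$. Multiplying this equation by $\bar V$ and taking traces gives
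\begin{align}\label{trace}
\tr(\bar\Sigma\bar\Pi')=\tr(G\bar\Sigma G\bar V)/(2r).
\end{align}

\begin{lemma}\label{avg}
Assume [T].

(a) We can write $v=v^\circ+v^1$ with $\int|v^\circ|^4dt=O_p(1)$ and $\int|v^1|^2dt\to^p0$. Moreover $\sup_t|v_t|=O_p(\ep^{-1})$, and $v_t=O_p(1)$ for fixed $t>0$.

(b) For every $C$-tight sequence $\phi^n$, adapted or not, and every $t$,
\[
\int_0^t\phi^n_sv_s\,ds\to^p0,\qquad\int_0^t\phi^n_s(v_sv_s^\star-\bar\Pi_s)\,ds\to^p0 .
\]
The first convergence also holds for a fixed process $\phi$ with paths in $L^2[0,T]$.

(c) If $\sup_t|\mu^n_t|=O_p(1)$, then for fixed $t>0$ and $t'=t-h_n$,
\[
z_t=\ep^{-1}\int_{t'}^te^{-\bar K_{t'}(t-s)/\ep^2}(\sigma^n_{t'}\,dw_s-\bar K_{t'}\,dm_s)+o_p(1).
\]
\end{lemma}

\begin{proof}
(a) The matrix $A$ has positive eigenvalues. Let $H_t$ be the average, over $s\in[t-\ep,t]$, of the solutions of $A_s^\star H+HA_s=2I$, with $A$ extended constantly to the left. By Lemma \ref{pilot} and localization, we may assume
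\[
c^{-1}I\le H\le cI,\qquad|\dot H|\le c\ep^{-1},\qquad A^\star H+HA\ge I .
\]
Hence the fundamental matrix of \eqref{fast} from $s$ to $t$ has norm at most $ce^{-(t-s)/(c\ep^2)}$.

Let $v^1$ be the contribution of the initial value and of $\mu^n$. The initial value is $O_p(\ep^{-1/5})$ by Lemma \ref{pilot}. So $\int|v^1|^2=O_p(\ep^{8/5})$ by Young's inequality. The contribution of $\mu^n$ is uniformly $O_p(1)$ by the Cauchy--Schwarz inequality.

The remainder $v^\circ$ starts from zero, is driven by $\ep^{-1}\mathcal M$, and has jumps of size $O(\ep)$. For $p=1,2$, It\^o's formula bounds the drift of $(v^{\circ\star}Hv^\circ)^p$ by $\ep^{-2}\{c-c^{-1}(v^{\circ\star}Hv^\circ)^p\}$. The case $p=2$ bounds the localized fourth moments of $v^\circ_t$ uniformly. The case $p=1$ and the maximal inequality for nonnegative supermartingales give $\sup|v^\circ|^2=O_p(\ep^{-2})$.

(b) Multiply \eqref{fast}, and It\^o's formula for $vv^\star$, by $\ep^2$. By (a), for each $t$,
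\[
\int_{h_n}^tAv\,ds\to^p0,\qquad\int_{h_n}^t(Avv^\star+vv^\star A^\star)\,ds-\int_{h_n}^td[\mathcal M]\to^p0 .
\]
The jumps of $\mathcal M$ are $O_p(\ep^2)$, so $[\mathcal M]-\langle\mathcal M\rangle\to^p0$. By \eqref{alg} and Lemma \ref{pilot}, uniformly in time,
\[
A\bar\Pi+\bar\Pi A^\star=\begin{pmatrix}2\bar\Sigma&-\bar\Sigma G\\-G\bar\Sigma&G\bar\Sigma G\end{pmatrix}=\frac{d\langle\mathcal M\rangle}{dt}+o_p(1).
\]
Thus $Av$ and $A(vv^\star-\bar\Pi)+(vv^\star-\bar\Pi)A^\star$ have vanishing integrals over fixed intervals. Their $L^1$ norms are $O_p(1)$. Approximation by step functions shows that their integrals against any $C$-tight sequence vanish too. The inverses of $A$ and of the map $\Pi\mapsto A\Pi+\Pi A^\star$ are $C$-tight, which proves the two limits. The last claim follows by approximating $\phi$ in $L^2$ by continuous processes.

(c) Let $z^f$ be the displayed integral as a process on $[t',t]$. Then $z-z^f$ solves the equation for $z$, with initial value $O_p(\ep^{-1})$ and forcing
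\[
-\ep^{-2}(\bar K-\bar K_{t'})z^f\,ds+\ep^{-1}\mu^n\,ds+\ep^{-1}\{(\sigma^n-\sigma^n_{t'})\,dw-(\bar K-\bar K_{t'})\,dm\}.
\]
Apply the estimates in (a). The initial value is forgotten because $h_n/\ep^2\asymp a_n^{1/6}$. The first forcing term contributes $o_p(1)$, since $z^f$ has bounded localized second moments. The second contributes $O_p(\ep)$. The third contributes $o_p(1)$, since the martingale in braces has bracket density uniformly $o_p(1)$.
\end{proof}

Now assume [H]. Lemma \ref{pilot} gives $\hat\cV_n\to^p\cV$. Put
\[
W_1=\int_0^Tz^\star G\sigma^ndw,\qquad W_2=\int_0^Ty^\star\sigma^ndw,\qquad W_3=\int_0^Ty_-^\star\bar K\,dm .
\]
We claim that, stably and with $g=g(G)$,
\begin{align}\label{stable}
(W_1,W_2,W_3)\to\big(g^{1/2}\zeta_1,\ (g/2r)^{1/2}\zeta_2,\ (g/2r)^{1/2}\zeta_3\big),
\end{align}
where the $\zeta_i$ are independent copies of $\zeta$.

By \cite[Theorem IX.7.3]{JS}, it suffices to check three things for the corresponding processes: their brackets converge, the Lindeberg condition holds, and their brackets with every bounded martingale $\mathcal N$ tend to zero. The brackets converge to the required limits by Lemma \ref{avg}(b), \eqref{alg} and \eqref{trace}. The jumps have the predictable bound $\ep^2|\bar K||y_-|$, which is uniformly $O_p(\ep)$.

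Since $d\langle w,\mathcal N\rangle/dt$ has paths in $L^2$, Lemma \ref{avg}(b) gives $\langle W_i,\mathcal N\rangle\to^p0$ for $i=1,2$. For any $\iota>0$, the variation of $[W_3,\mathcal N]$ is at most
\[
[W_3]^{1/2}\Big(\sum_{|\Delta\mathcal N|\le\iota}|\Delta\mathcal N|^2\Big)^{1/2}+\sup|\Delta W_3|\sum_{|\Delta\mathcal N|>\iota}|\Delta\mathcal N| .
\]
It therefore tends to zero. So does its compensator, because the jumps are bounded after localization. This proves \eqref{stable}.

Put $e=X^n-\hat X$. Apply It\^o's formula and use $\ep^{-2}\bar Ke\,dt=d\hat X-\bar K\,dm$ to obtain the exact identity
\begin{align*}
d(e^\star Ge+2u^\star e)={}&G\cdot\Sigma^ndt-G\cdot d[\hat X]-2(1+r)u_-^\star d\hat X\\
&+2(Ge+u)^\star dX^n+2r\,u_-^\star\bar K\,dm .
\end{align*}
Integrate over $[h_n,T]$. The boundary terms and $\int_0^{h_n}\Sigma^ndt$ are $o_p(\ep)$. Also $\int(Gz+y)^\star\mu\,dt\to^p0$ by Lemma \ref{avg}(b). Hence
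\begin{align}\label{error}
\frac{G\cdot(\hat U_{n,r}-U_n)}{2\ep}=W_1+W_2+rW_3+\int_0^T(Gz+y)^\star(\mu^n-\mu)\,dt+o_p(1).
\end{align}
By \eqref{stable}, $2(W_1+W_2+rW_3)$ has limiting variance $(4+2/r+2r)g=8s_r^2g$. Moreover
\[
4\int_0^T(Gz+y)^\star\Sigma(Gz+y)\,dt\to^p(4+2/r)g=8B_r^2g .
\]
By the Cauchy--Schwarz inequality, twice the integral in \eqref{error} has absolute value at most $B_r(8g\cE_n)^{1/2}+o_p(1)$.

All terms in \eqref{error} are linear in $G$. So the stable convergence is joint in $G$, and the bound is uniform on bounded sets of $G$. We may therefore substitute $G=\dot R$, and the delta method finishes the proof. \qed

\subsection*{Proof of Theorem \ref{set}}
Fix a model [G]. Insert $\hat X=X^n-\ep z$ in $\tilde U_n$ and use Lemma \ref{avg}. For any sequence satisfying [T], this gives
\begin{align}\label{tilde}
\tilde U_n=\int_0^T\diag(X^n_t)\,C\,\diag(X^n_t)\,dt+o_p(\ep).
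\end{align}
In particular $\tilde U_n=U+o_p(\ep)$ under [G]. Note also that under [G] we have $\sigma=DC^{1/2}$ and, by \eqref{alg}, $K^2=DC$.

We construct two families of models together. Fix $G$ and $r\ge1$, and let $(\kappa,\lambda)$ be either $(0,1)$ or $(1,r)$. The first choice gives the twins. The second gives the least favourable alternatives for Theorem \ref{ci}.

For $j\in\mathbb N$, let $\tau_j:\mathbb R^2\to\mathbb R^2$ be smooth with compact support, with $\tau_j(x)=x$ for $|x|\le j$ and $|\tau_j(x)|\le|x|$. Let $\psi_t$ be the indicator that $t>h_n$ and $|\bar X|+|\bar K|+|\hat X|\le j$ on $(h_n,t]$. Define the coefficients
\begin{align*}
\beta_t(x)&=\kappa\psi_t\,C\bar D_t\big\{G\tau_j(\ep^{-1}(e^x-\hat X_t))-(r-1)\tau_j(y_t)\big\},\\
N_t&=\lambda\ep\psi_t\,C\bar D_tG\bar K_t .
\end{align*}
Then $|\beta|\le c_j$, $|\nabla\beta|\le c_j\ep^{-1}$ and $|N|\le c_j\ep$.

Let $Q_{n,j}$ be the law of \eqref{sys} with $a=a_n$, and let $P_n$ be its law when $\beta=0$. For large $n$, let \emph{model $(n,j)$} be the system of Lemma \ref{gauge} with $\varsigma=(C+N+N^\star)^{1/2}$. Its record has the same law as under $Q_{n,j}$. In either system, let $S_t$ be $\ep\nabla\log q_t$ evaluated at the current state.

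\begin{lemma}\label{score}
Fix $j$. Under $Q_{n,j}$, and in model $(n,j)$, we have $\sup_{n,t}E|S_t|^4<\infty$. Moreover $S_t+\bar K_t^{-1}z_t\to^p0$ for each $t>0$.
\end{lemma}

\begin{proof}
Both claims concern only the joint law of the state at time $t$ and the record up to $t$. By Lemma \ref{gauge}, it suffices to work under $Q_{n,j}$. There [T] holds and $\sup|\mu^n|=O_p(1)$.

Apply \eqref{ibp} to the columns of a matrix function $\eta$ with $\eta_t=I$, which may depend on the record up to $t$. It gives
\[
S_t=-E[\ep F_\eta\mid\xi_t,Y_{[0,t]}].
\]
For $\eta_s=e^{-(t-s)/\ep^2}I$, the Burkholder--Rosenthal inequality bounds $\ep F_\eta$ in $L^4$. This proves the first claim.

Next let $t'=t-h_n$, and fix a compact set $\mathcal K$ of matrices with positive eigenvalues. Put $K^\circ=\bar K_{t'}$ if this matrix lies in $\mathcal K$, and $K^\circ=I$ otherwise. Take $\eta_s^\star=\chi_se^{-K^\circ(t-s)/\ep^2}$, where $\chi$ is zero before $t'$, one after $t-h_n/2$, and linear in between. Then $\ep F_\eta$ is bounded in $L^2$, and its part involving $\nabla\beta$ is $O(\ep)$. Hence
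\[
\ep F_\eta=\ep^{-1}\int_{t'}^te^{-K^\circ(t-s)/\ep^2}(K^\circ C^{-1/2}dw_s-dm_s)+o_p(1).
\]
By Lemma \ref{pilot} and \eqref{alg}, $\bar K_{t'}^2C^{-1/2}=\sigma^n_{t'}+o_p(1)$. So Lemma \ref{avg}(c) gives $\ep F_\eta=\bar K_t^{-1}z_t+o_p(1)$ on $\{\bar K_{t'}\in\mathcal K\}$.

This event and $\bar K_t^{-1}z_t$ are measurable with respect to $(\xi_t,Y_{[0,t]})$. Restrict further to $|\bar K_t^{-1}z_t|\le c$ and take conditional expectations, using uniform integrability. Enlarging $\mathcal K$ and $c$ proves the second claim.
\end{proof}

\begin{proposition}\label{alt}
If $j_n\to\infty$ slowly enough, the models $(n,j_n)$ satisfy [H] with the limit $X$ of [G], and
\[
\ep^{-1}(R_n-\tilde R_n)\to^p2\lambda g(\dot R,G),\qquad
\cE_n\to^p\Big\{(\lambda-\kappa)^2+\frac{\kappa(r-1)^2}{2r}\Big\}g(G).
\]
\end{proposition}

\begin{proof}
First work under $P_n$, with any $j_n\to\infty$. By Lemma \ref{avg}(a), the truncations in $\beta$ have a vanishing effect in $L^2(dt)$. For $\kappa=1$, Girsanov's theorem therefore gives
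\begin{align}\label{girs}
\log\frac{dQ_{n,j_n}}{dP_n}=W_1-(r-1)W_2-\frac{r^2+1}{4r}\,g(G)+o_p(1).
\end{align}
By \eqref{stable}, the densities converge in law to a variable of mean one. They are thus uniformly integrable, and $Q_{n,j_n}$ is contiguous to $P_n$. For $\kappa=0$ the two laws coincide.

Now consider model $(n,j)$ with $j$ fixed. The drift of $\log X^n$ is
\begin{align}\label{drift}
\nu+\beta_t+\lambda\psi_t\,C\bar D_tG\bar K_tS_t .
\end{align}
By Lemma \ref{score}, [T] holds. Lemmas \ref{pilot}, \ref{avg} and \ref{score} then show that
\[
\sup_t|X^n_t-\bar X_t|,\qquad\int_0^T(|v|^2-\tr\bar\Pi)\,dt,\qquad\int_0^T|S+\bar K^{-1}z|^2dt
\]
tend to zero in probability. For the last quantity, combine the convergence at each $t$ with the bounds on $\int|S|^4$, $\int|v^\circ|^4$ and $\int|v^1|^2$. Choose $j_n\to\infty$ so slowly that these three limits persist and $\sup|N|\to0$.

Along this sequence, contiguity shows that $(\bar X,\bar\Sigma)$ is $C$-tight with nondegenerate limits, since it is a function of the record. The three limits then show that $X^n$ is $C$-tight with positive limits, and that $\int(|v|^2+|S|^2)\,dt=O_p(1)$. So the models $(n,j_n)$ satisfy [T], and Lemma \ref{avg} applies to them.

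Up to $o_p(1)$ in $L^2(dt)$, the drift \eqref{drift} now equals
\[
\nu+C\bar D\{(\kappa-\lambda)Gz-\kappa(r-1)y\}.
\]
The indefinite integral of the second term tends to zero by Lemma \ref{avg}(b). The convergence is uniform because the integrand is bounded in probability in $L^2(dt)$. Since also $\varsigma\to C^{1/2}$, we obtain $\log X^n\to\xi$ uniformly in probability. This proves [H].

By It\^o's formula, $\mu^n-\mu=\Sigma\{(\kappa-\lambda)Gz-\kappa(r-1)y\}+o_p(1)$ in $L^2(dt)$. The limit of $\cE_n$ follows from Lemma \ref{avg}(b) and \eqref{trace}. Finally, $\Sigma^n=\diag(X^n)(C+N+N^\star)\diag(X^n)$, so \eqref{tilde} gives
\[
\ep^{-1}(U_n-\tilde U_n)\to^p\lambda\int_0^T(\Sigma GV+VG\Sigma)\,dt .
\]
The delta method completes the proof.
\end{proof}

The choice $(\kappa,\lambda)=(0,1)$ proves part (a) of Theorem \ref{set}. For the finitely many $n$ at which the construction is undefined, use the model [G] itself.

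For part (b), put $\mathcal T_n=(\hat R_{n,r}-\tilde R_n)/(\ep\hat\cV_n^{1/2})$. Under [G], Theorem \ref{clt} and \eqref{tilde} give $(\mathcal T_n,\bar X)\to(s_r\zeta,X)$ in law. This pair is a function of the record, so the same holds for the twin. By Lemma \ref{pilot}, for the twin,
\[
P(\Gamma\cap\{\mathcal T_n>0\})\to P(\Gamma)/2\qquad(\Gamma\in\sigma(X)).
\]
On the other hand, Theorem \ref{clt} applied to the twin gives
\[
\mathcal T_n\ge s_rZ_n+\Theta\cV^{-1/2}-B_r\cE^{1/2}-o_p(1).
\]
These two statements force $\Gamma=\{\Theta>B_r(\cE\cV)^{1/2}\}$ to be a null set. Argue in the same way for $-\Theta$, and let $r\to\infty$. \qed

\subsection*{Proof of Theorem \ref{ci}}
Take $(\kappa,\lambda)=(1,r)$ and write $g=g(G)$. Let
\[
\ell_n=E\Big[\frac{dQ_{n,j_n}}{dP_n}\Bigm|Y^n\Big].
\]
This is the likelihood ratio of the record in model $(n,j_n)$ relative to [G].

\begin{lemma}\label{lr}
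Under [G], $(X,\log\ell_n)\to(X,\ d_G\zeta-d_G^2/2)$ in law, where $d_G^2=g/(2r)$.
\end{lemma}

\begin{proof}
Call a variable \emph{observable} if it is a function of the record. We first show that, given the record, $W_2+W_3$ is asymptotically normal with variance $g/(2r)$.

\emph{Step 1: an observable direction.} Let $\gamma=\bar Dy$. Let $J$ be the piecewise linear interpolation on the grid $(t_k)$ of the symmetric matrices $\bar K^{-1}\bar D=\bar D\bar V^{-1}\bar D$. Since $K^2=DC$, $KD=DK^\star$ and $\ep^2b_n\to0$, the matrices
\[
\Lambda_1=JC\bar D-D\bar K^\star,\qquad\Lambda_2=JCJ+\ep^2\dot J-D
\]
tend to zero uniformly in probability. Restrict to observable events on which $J$, $\ep^2\dot J$, $\bar D$ and $\bar K$ are bounded. As $\sup|D^{\pm1}|$ has all moments, dominated convergence gives
\begin{align}\label{small}
E\big[(1+\sup|D^{-1}|)\sup(|\Lambda_1|^2+|\Lambda_2|^2)\bigm|Y^n\big]\to^p0 .
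\end{align}

Define the observable function $\eta$ by $\dot\eta=C\gamma+\ep^{-2}CJ\eta$ and $\eta_T=0$. Expanding the square and integrating by parts, we get
\begin{align}\label{energy}
\int_0^T\gamma^\star C\gamma=\int_0^T\dot\eta^\star C^{-1}\dot\eta+a_n\int_0^T\eta^\star(D+\Lambda_2)\eta+\ep^{-2}\eta_0^\star J_0\eta_0 .
\end{align}
The left side tends to $g/(2r)$ by Lemma \ref{avg}(b). Hence $a_n\int|\eta|^2=O_p(1)$. On $[0,h_n]$ we have $\gamma=0$ and $J$ is constant, so $\eta^\star J\eta$ grows exponentially there at a rate of order $\ep^{-2}$. It follows that $\eta_0=o_p(\ep^2)$.

\emph{Step 2: conditional normality.} Use \eqref{ibp} with $\beta=0$, $t=T$ and $\varphi=e^{isF_\eta}$. It gives
\[
\frac d{ds}E[e^{isF_\eta}\mid Y^n]=-s\,E[(\partial_\eta F_\eta)\,e^{isF_\eta}\mid Y^n],
\]
where $\partial_\eta F_\eta=\eta_0^\star C_0^{-1}\eta_0+\int\dot\eta^\star C^{-1}\dot\eta+a_n\int\eta^\star D\eta$. By \eqref{small} and \eqref{energy}, this differs from the observable $\int\gamma^\star C\gamma$ by $o_p(1)$ in conditional $L^1$. Solving the differential equation yields
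\begin{align}\label{cond}
E[e^{isF_\eta}\mid Y^n]\to^pe^{-s^2g/(4r)}\qquad(s\in\mathbb R).
\end{align}

\emph{Step 3: comparison with $W_2+W_3$.} Up to an observable term and $o_p(1)$, the variable $W_2+W_3-F_\eta$ equals $\int\gamma^\star d\xi-\ep^{-2}\int y^\star\bar Ke^\xi dt-F_\eta$. Substitute $\gamma=C^{-1}\dot\eta-\ep^{-2}J\eta$ and integrate by parts. Up to another observable term, we obtain
\[
f(\xi)=p_*^\star\xi_0+\int_0^T\Big\{\ep^{-2}\Big(\frac d{dt}(J\eta)\Big)^{\!\star}\xi-(\ep^{-2}\bar K^\star y+a_n\eta)^\star e^\xi\Big\}dt,
\]
where $p_*=(\ep^{-2}J_0-C_0^{-1})\eta_0=o_p(1)$. Its derivative in a direction $\omega$ is
\[
\partial_\omega f=p_*^\star\omega_0+\int_0^Tp^\star\omega\,dt,\qquad p=\ep^{-2}\Lambda_1y+a_n\Lambda_2\eta .
\]

The Brascamp--Lieb inequality \cite{BL} states that $\operatorname{Var}f\le E[\nabla f^\star(\nabla^2\Psi)^{-1}\nabla f]$ under a density $e^{-\Psi}$ on Euclidean space with $\nabla^2\Psi$ positive definite. Given the record, the law of $\xi$ is its Gaussian law reweighted by $\mathcal W_T$. Replace $\xi$ by a piecewise linear interpolation in both $\mathcal W_T$ and $f$. The Hessian of the resulting $\Psi$ in the direction $\omega$ is at least $\omega_0^\star C_0^{-1}\omega_0+a_n\int\omega^\star D\omega$. Apply the inequality and let the mesh tend to zero, using dominated convergence. This gives
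\[
\operatorname{Var}(f\mid Y^n)\le p_*^\star C_0p_*+E\Big[\int_0^Tp^\star(a_nD)^{-1}p\,dt\Bigm|Y^n\Big].
\]
The right side tends to zero by \eqref{small}, because $\int(|y|^2+a_n|\eta|^2)$ is observable and $O_p(1)$. Hence $W_2+W_3-F_\eta$ is observable up to $o_p(1)$.

\emph{Step 4: integrating out the latent path.} By \eqref{error} and \eqref{tilde}, $W_1+W_2+rW_3$ is also observable up to $o_p(1)$. Subtracting $r(W_2+W_3)$, we find observable variables $O_n$ such that
\[
W_1-(r-1)W_2=O_n-rF_\eta+o_p(1).
\]
The left side is asymptotically mixed normal with variance $(r^2+1)g/(2r)$. The path $X$ is consistently estimated from the record. So \eqref{cond} gives, for bounded continuous $\phi$,
\[
E\big[\phi(X)e^{isO_n}e^{-s^2rg/4}\big]\to E\big[\phi(X)e^{-s^2(r^2+1)g/(4r)}\big].
\]
Since $g$ is a continuous function of $X$, it follows that $(X,O_n)\to(X,d_G\zeta)$ in law.

Finally, truncate the density in \eqref{girs} at a constant and take its conditional expectation using \eqref{cond}. Uniform integrability allows us to remove the truncation. The result is
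\[
\ell_n=\exp\Big(O_n+\frac{rg}4-\frac{(r^2+1)g}{4r}\Big)+o_p(1)=\exp(O_n-d_G^2/2)+o_p(1).\qedhere
\]
\end{proof}

Part (a) of Theorem \ref{ci} follows directly from Theorem \ref{clt}. Equations \eqref{param} imply
\begin{align}\label{tangent}
\theta=LB_r+d\,s_r\qquad\text{for }r=r(\theta),\ d=d(\theta).
\end{align}
Since $\cE_n=0$ under [G], Theorem \ref{clt} also gives the assertion of equality in (b).

For the inequality in (b), fix $\theta'>\theta_1>\max(\theta,L/\sqrt2)$. Put $r=r(\theta')$ and $d'=d(\theta')$. Let $I_n$ be the indicator of the set of records on which $\underline R_n>\tilde R_n-\theta_1\ep\hat\cV_n^{1/2}$. By \eqref{tilde} and the continuity of $d$, it suffices to prove that $\limsup EI_n\le\Phi(d'-c_\alpha)$ under [G]. Pass to a subsequence along which this upper limit is attained and $(X,I_n)$ converges in law to some $(X,I_\infty)$.

For $G$ with rational entries, consider the open set of paths
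\[
\Omega_G=\{2r\,g(\dot R,G)<-\theta_1\cV^{1/2},\ \ d_G<d'\}.
\]
These sets cover all positive continuous paths. Indeed, on a given path, a negative multiple $G$ of $\dot R$ satisfies $2rg(\dot R,G)=-r^{3/2}d_G\cV^{1/2}$. Since $r^{3/2}d'=\theta'>\theta_1$, both inequalities hold when $d_G$ is slightly below $d'$. They persist for nearby rational $G$.

Consider the models of Proposition \ref{alt} for such a $G$. On $\{X\in\Omega_G\}$, their limiting energy is $(r-1)^2(2r+1)d_G^2<L^2$. On the same event, apart from a set of vanishing probability, $I_n=1$ implies $\underline R_n>R_n$. Let $\phi\ge0$ be bounded and continuous and vanish outside $\Omega_G$. Honesty gives $\limsup E[\phi(X)I_n]\le\alpha E\phi(X)$ in these models.

Replace $X$ by a continuous interpolation of $\bar X$, so that the integrand is a function of the record. Change measure to [G], and then replace the interpolation by $X$ again. We obtain
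\[
\limsup_nE[\phi(X)I_n\ell_n]\le\alpha E\phi(X)\qquad\text{under [G]}.
\]
Take a joint limit of $(X,I_n,\ell_n)$ along a further subsequence. By Lemma \ref{lr},
\[
E\big[I_\infty e^{d_G\zeta-d_G^2/2}\bigm|X\big]\le\alpha\qquad\text{a.s. on }\{X\in\Omega_G\}.
\]
The Neyman--Pearson lemma now gives $E[I_\infty\mid X]\le\Phi(d_G-c_\alpha)\le\Phi(d'-c_\alpha)$ there. The countably many sets $\Omega_G$ cover all paths, so (b) follows.

In (c), the pair $(r,c_\alpha)$ solves \eqref{param} with $\theta=r^{3/2}c_\alpha$. The endpoints are therefore honest by (a) and \eqref{tangent}. For $0\le\theta<r^{3/2}c_\alpha$ we have $d(\theta)<c_\alpha$. Applying (b) to both endpoints bounds the lower limit in (c) from below by $1-2\Phi(d(\theta)-c_\alpha)>0$. \qed

\section{Example}\label{example}
Table \ref{tab} evaluates Theorems \ref{set} and \ref{ci} for a $95\%$ interval, that is, $\alpha=0.025$. Without feedback, Theorem \ref{clt} with $r=1$ gives a half-length of $1.96$ standard errors.

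\begin{table}[ht]
\centering
\caption{Half-lengths in units of the standard error $\ep\cV^{1/2}$}\label{tab}
\begin{tabular}{lrrrr}
\hline
$L$&0.5&1&2&5\\
\hline
optimal $r$&1.14&1.27&1.51&2.12\\
identified set, $L/\sqrt2$&0.35&0.71&1.41&3.54\\
confidence interval, $r^{3/2}c_\alpha$&2.39&2.81&3.63&6.03\\
\hline
\end{tabular}
\end{table}

Now take $C=\diag(\sigma_1^2,\sigma_2^2)$ in [G], so that $R=0$. Then
\[
\cV=\frac{2\sigma_1\sigma_2}{U^{11}U^{22}}\int_0^T(X^1_tX^2_t)^{3/2}\Big(\sigma_1\sqrt{X^1_t}+\sigma_2\sqrt{X^2_t}\Big)dt .
\]
Use the values $\sigma_1=0.2$, $\sigma_2=0.3$ and $T=1$ of \cite{K}. On a path that stays near the initial value $(1,2)$ used there, $\cV\approx14.7$.

With $a_n=10^6$, the record has about three million events, and the asymptotic half-width of the identified set is about $0.086L$. According to the limit formula, feedback of unit energy can therefore move the correlation from $0$ to about $\pm0.09$ while leaving the law of the counts unchanged.

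\end{document}
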